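# Distributed Bayesian Learning with Nearly Linear Communication per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** When data are dispersed over a network, communication is the scarce resource in Bayesian inference, and local computation is the natural substitute for it. We determine how far this substitution can go for log-concave posteriors on $\mathbb R^d$. We give an asynchronous protocol that produces $k$ independent posterior samples, up to total variation error $\varepsilon$, with $\tilde O(d^2+kd)$ bits per link. Neither smoothness nor strong convexity is assumed, and hard constraints are allowed. The accuracy, the conditioning and the number of agents enter only through logarithms. After a one-time setup, a sample therefore costs about as much as transmitting one parameter vector. The posterior mean, the posterior covariance and the model evidence cost $\tilde O(d^2)$ bits at constant accuracy. The sampling bound is optimal up to logarithms for $d\le k\le e^{cd^{1/3}}$, and so is the covariance bound. The protocol simulates a multiscale Langevin dynamics whose trajectories reveal only $\tilde O(d)$ bits about the data per mixing time.

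## I. Introduction

In distributed Bayesian learning, $n$ agents sample from the posterior of their pooled data while keeping the data local. Decentralized Langevin algorithms alternate gradient steps with parameter averaging [2], [3]. Bhar, Bai, George and Busart [1] reduce the communication by letting gossiping agents take several local steps between exchanges. Their local steps speed up the initial phase, but the error still decays at the same polynomial rate. The two active agents must also agree on a step size and on the number of steps. This leaves open how little communication suffices when local computation is fully exploited.

Two approaches to this question exist. The first refines federated Langevin and Hamiltonian methods. For smooth, strongly log-concave targets, a recent method exchanges $\tilde O((d/\varepsilon^2)^{1/3})$ vectors per sample at Wasserstein error $\varepsilon$, with polynomial dependence on the condition number [4]. Constraints have been handled by regularization [5], and exact federated sampling by piecewise deterministic processes [6].

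The second approach simulates a centralized algorithm, using one scalar sum for each evaluation of the log-density. It covers all log-concave targets. Rounding the target takes $\tilde O(d^{3.5})$ evaluations [7], [8], recently reduced to $\tilde O(d^3)$ [9], and each later sample takes $\tilde O(d^2)$. This gives $\tilde O(d^3+kd^2)$ bits. A nearly quadratic lower bound for sampling is known in that oracle model [10].

In this paper, we save a factor of $d$ in both terms. The setup then costs the same, up to logarithms, as finding the posterior mode by cutting planes [11]. The cost of each further sample is optimal up to logarithms.

The starting point is that agents can generate a random path at a cost comparable to its relative entropy from a public Gaussian path. For the usual Langevin diffusion this entropy is governed by the squared gradient, which is arbitrarily large near a constraint. We instead write the parameter as a sum of damped oscillators with geometrically spaced frequencies. The noise of the fast oscillators hides the fine details of the force, while the slow ones keep the mixing fast. The relative entropy is then controlled by dissipated energy, and convexity bounds this energy by $\tilde O(d)$.

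Several ingredients come from earlier work.

- Compressing a protocol to its information content goes back to [12]. Our version combines rejection sampling on path space [13], [14] with precision sampling [15].
- Multiscale noise appears in colored-noise thermostats [16] and in the tree mechanism of differential privacy [17].
- Our entropy contraction adapts the optimal transport corrector of Lu [18]; see also [19].
- The outer chain is the proximal sampler [20], whose mutual information was studied in [21].
- Iterative rounding and annealed integration follow the general pattern of [7] and [22].

Section II describes the model and the cited tools. Section III presents the algorithm, Section IV states the results, and Section V concludes. All proofs are in Section VI.

**Notation**: We write $|x|$ for the Euclidean norm, $|x|_\Sigma=|\Sigma^{-1/2}x|$, and $\|A\|$ for the operator norm. If $K$ is convex with $0$ in its interior, its gauge is $\|x\|_K=\inf\{t>0:x\in tK\}$. The letter $Z$ denotes an independent standard Gaussian vector, and $c>0$ denotes a small absolute constant. KL is relative entropy and $I(\cdot\,;\cdot)$ is mutual information. We assume $d\ge2$.

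## II. Preliminaries

### A. Bayesian inference

Agent $i$ knows an energy function $E_i$, which is its negative log-likelihood plus its share of the negative log-prior. The posterior and the evidence are
$$p^*(x)=\frac{e^{-E(x)}}{\mathcal Z},\qquad E=\sum_{i=1}^nE_i,\qquad \mathcal Z=\int e^{-E}.$$

Let $M$ be the scale parameter of Assumption 1 below, and set
$$L=\lceil L_0\log(2nkdM/(\varepsilon\delta))\rceil,\qquad D=dL^3,$$
where $L_0$ is a large absolute constant. We take $\delta=1$ in Theorem 1 and $k=1$ in Theorem 2. A quantity is *moderate* if it is at most $e^{O(L)}$, and *negligible* if it is at most $e^{-\Omega(L^2)}$. A positive definite matrix is moderate if it and its inverse have moderate norm.

### B. Gossip-based protocol

The agents exchange bits over the links of a graph, and local computation is not charged. Our only communication primitive is the *sum*: every agent holds a real number, and all agents learn the total.

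To compute a sum, fix a spanning tree. Each agent sends a partial total to its parent once it has heard from its children, and the root sends the result back down. Under gossip, a pending message waits until its link is next activated. The outcome does not depend on the order of activations or on the speeds of the agents.

Summands are clipped at $\pm e^{L^2}$ and rounded to multiples of $e^{-L^2}$. A sum thus costs $O(L^2)$ bits on each tree link. An object known to every agent is called *public*.

### C. Log-concave measures

Let $X$ be a centered log-concave vector in $\mathbb R^d$ with covariance $C$. We use the following results.

**(F1)** For every gauge, $\mathbb E\|C^{1/2}Z\|_K\le O(\log d)\,\mathbb E\|X\|_K$ [23, Cor. 1.6].

**(F2)** For every locally Lipschitz $g$, $\operatorname{Var}g(X)\le O(\log d)\|C\|\,\mathbb E|\nabla g(X)|^2$ [24].

**(F3)** If $C=I$ and $0<t\le c/\log^2d$, then $\|\operatorname{Cov}(X\mid\sqrt tX+Z)\|\le2$ with probability $1-O(e^{-c/t})$. This is [25, Sec. 5] combined with [24]; see also [23, Prop. 2.3].

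We also use a standard consequence of exponential tails and the matrix Chernoff bound.

**(F4)** Let $e^{-L}\le\eta\le1/2$. Outside a negligible event, the empirical mean and covariance of $\lceil dL^8/\eta^2\rceil$ independent copies of $X$ satisfy $|\hat m|_C\le\eta$ and $(1-\eta)C\preceq\hat C\preceq(1+\eta)C$.

## III. Methodology

The agents first regularize their energies locally and move the origin to an approximate mode (Section VI-A). Afterwards each $E_i$ is smooth, convex and $(\lambda_0/n)$-Lipschitz for a moderate $\lambda_0$. Moreover $E\ge0$ and $E(0)\le1$. The algorithm works with the functions
$$f=E+\lambda\omega,\qquad \omega(x)=\sqrt{|x|^2+\lambda_0^{-2}}-\lambda_0^{-1},\qquad 0\le\lambda\le\lambda_0,$$
where the term $\lambda\omega$ is assigned to agent 1. For the current $f$, define
$$\pi\propto e^{-f},\qquad K=\{f\le D\},\qquad \mu_{y,\Sigma}(x)\propto e^{-f(x)-|x-y|_\Sigma^2/2}.$$
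If $X\sim\pi$, then $\mu_{y,\Sigma}$ is the law of $X$ given $X+\Sigma^{1/2}Z=y$.

The basic task is to sample from $\mu_{y,\Sigma}$. Use coordinates in which $\Sigma=I$. Choose frequencies $a_j=2^ja_0$ for $0\le j\le m$, normalized by $\sum_ja_j^{-2}=1$, so that $1\le a_0\le2$. Take $m=O(L)$ large enough that $a_m\ge(m+1)^2\sup|\nabla f|^2$. Consider
$$
\begin{aligned}
x&=y+\sum_{j=0}^m z_j,\qquad dz_j=p_j\,dt,\\
dp_j&=-\big(\nabla f(x)+a_j^2z_j+2a_jp_j\big)dt+2\sqrt{a_j}\,dB_j ,
\end{aligned}\tag{1}
$$
where the $B_j$ are independent Brownian motions in $\mathbb R^d$.

Let $\gamma$ be the law under which the $z_j\sim\mathcal N(0,a_j^{-2}I)$ and $p_j\sim\mathcal N(0,I)$ are all independent. System (1) is an underdamped Langevin dynamics whose invariant law is proportional to $e^{-f(x)}\gamma$. Under that law, $x\sim\mu_{y,I}$.

We use three routines.

- **Step**$(x_0;y,\Sigma)$. Draw $(z,p)$ from $\gamma$ conditioned on $x=x_0$. Run (1) for an independent time $\tau\sim\mathrm{Exp}(1)$ and return $x_\tau$. Lemmas 1 and 3 implement this routine by sums.
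- **Draw**$(x;y,\Sigma)$. Start from $x+e^{-L^2}\Sigma^{1/2}Z$ and apply Step $L^3$ times.
- **Fresh**$(\Sigma)$. Let $\rho=DL$. Call $x=\mathrm{Draw}(0;0,\rho^2\Sigma)$ and accept $x$ with probability $\mathbf 1\{|x|_\Sigma\le\rho\}\exp\big((|x|_\Sigma^2/\rho^2-1)/2\big)$. Repeat until acceptance.

---

**Algorithm 1** Distributed multiscale Langevin sampling

1. Regularize the energies and center at an approximate mode. Set $\Sigma=\lambda_0^{-2}I$.
2. Let $\lambda$ run through $\lambda_0,\lambda_0/2,\lambda_0/4,\dots$ for $O(L)$ halvings, and then take $\lambda=0$. For each value, repeat the following *stage* $L$ times.
   - Generate $L^8$ independent pairs $X=\mathrm{Fresh}(\Sigma)$, $Y=X+\Sigma^{1/2}Z$.
   - For each pair, form the empirical covariance of $4dL^8$ independent calls of $\mathrm{Draw}(X;Y,\Sigma)$.
   - Let $\hat\Gamma$ be the average of these matrices, and set $\Sigma\leftarrow\Sigma+L^2\hat\Gamma$.
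3. Set $h=4L^3$ and $X=\mathrm{Fresh}(\Sigma)$. Repeat $kL^2$ times
$$Y\leftarrow X+\sqrt h\,\Sigma^{1/2}Z,\qquad X\leftarrow\mathrm{Draw}(X;Y,h\Sigma),$$
and output every $L^2$-th value of $X$.

The algorithm stops with a default output if it has used $e^L$ sums.

---

All samples are public, so every agent updates $\Sigma$ by itself. No matrix is transmitted.

## IV. Theoretical results

**Assumption 1.** Each $E_i:\mathbb R^d\to[0,\infty]$ is convex and lower semicontinuous. For a known $M\ge1$, we have $E(x)\ge|x|/M-M$ for all $x$, and $E\le M$ on some ball of radius $1/M$. The location of the ball is unknown.

**Assumption 2.** The graph is connected, and the agents read a common source of randomness that is independent of the data.

Any posterior with bounded log-concave local factors satisfies Assumption 1 for some $M$, after scaling the factors. Only $\log M$ appears in the bounds. Infinite values of $E_i$ encode private constraints, and no similarity between the agents' data is required.

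### A. Sampling

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold. For every $k\ge1$ and $\varepsilon\in(0,1/2)$, Algorithm 1 gives all agents the same points $x_1,\dots,x_k$, whose joint law is within $\varepsilon$ of $(p^*)^{\otimes k}$ in total variation. The expected number of bits sent over each link is at most*
$$(d^2+kd)\cdot\operatorname{polylog}(nkdM/\varepsilon).$$

The proof is organized around the quantity
$$\ell(\Sigma)=\inf_{o\in\operatorname{int}K}\mathbb E\|\Sigma^{1/2}Z\|_{K-o},$$
which measures how well a Gaussian with covariance $\Sigma$ fits inside $K$. Each call of Draw made by the algorithm costs $\tilde O(d(1+\ell))$, where $\ell$ is evaluated at the covariance passed to Draw. Line 2 enlarges $\Sigma$ until it dominates the posterior covariance, while keeping $\ell(\Sigma)$ polylogarithmic. The chain in line 3 then forgets its past in polylogarithmically many steps.

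### B. Inference

Let $m^*$ and $C^*$ be the mean and covariance of $p^*$.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1/2)$. The agents can compute $\hat m$, $\hat C$ and $\hat{\mathcal Z}$ such that, with probability at least $1-\varepsilon$,*
$$|\hat m-m^*|_{C^*}\le\delta,\qquad(1-\delta)C^*\preceq\hat C\preceq(1+\delta)C^*,\qquad|\hat{\mathcal Z}/\mathcal Z-1|\le\delta .$$
*The expected number of bits per link is at most $d^2\delta^{-2}\operatorname{polylog}(ndM/(\varepsilon\delta))$.*

In particular, agents holding convex bodies can approximate the volume of their intersection with $\tilde O(d^2)$ bits per link.

### C. Optimality

**Theorem 3.** *Consider two agents with common randomness and unlimited local computation, and let $d$ be large. The following bounds hold for the worst-case expected communication over inputs satisfying Assumption 1 with $M=2$.*

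*(a) For $k\le e^{cd^{1/3}}$, giving both agents $k$ points whose joint law is within $1/4$ of $(p^*)^{\otimes k}$ requires $\Omega(kd/\log^2(3k))$ bits.*

*(b) Giving both agents the covariance estimate of Theorem 2, with $\delta=1/20$ and $\varepsilon=1/4$, requires $\Omega(d^2)$ bits.*

The same bounds hold for each link of a tree network, by merging the agents on either side of the link.

### D. Discussion on results

For $d\le k\le e^{cd^{1/3}}$, Theorems 1 and 3 identify the communication complexity of log-concave posterior sampling as $\tilde\Theta(kd)$ bits per link. Local computation is what allows the improvement over oracle simulation. Each transmitted number summarizes an agent's gradients along an entire candidate path, and each agent computes it at its own pace.

The results have several limitations.

- They require log-concavity, whereas [1] treats smooth targets under a log-Sobolev inequality.
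- We count bits and do not analyze local running time.
- The protocol sends many short sequential messages, and its logarithmic exponents are large.
- We do not prove that the $d^2$ term is necessary when $k\ll d$, or for the mean or the evidence alone.

## V. Conclusions

After a setup of $\tilde O(d^2)$ bits per link, agents can draw independent samples from any log-concave posterior at $\tilde O(d)$ bits each. This rate is optimal up to logarithms. Heterogeneous data, hard constraints, poor conditioning and asynchrony cost at most logarithmic factors in communicated bits. Reducing the number of sequential exchanges at the same bit cost remains open.

## VI. Supplementary Material

We prove the theorems first and collect the lemmas in Section VI-D. *Cost* means the expected number of sums.

We repeatedly replace a routine by an ideal version that can be coupled to agree with it outside a negligible event. The algorithm stops after $e^L$ sums, so these events contribute negligibly to both the error and the cost. The ideal cost will be at most $e^{L/2}$. By Markov's inequality, the stopping rule then adds at most $e^{-L/2}$ to the error.

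### A. Proof of Theorem 1

**Regularization.** Let $E_i'(x)=\min_z\{E_i(z)+e^{3L}|x-z|\}$ and $E'=\sum_iE_i'$, so that $E'\le E$. Let $x^\circ$ be the center of the ball in Assumption 1, and put $\eta=e^{-L}$.

Suppose that $E'(x)\le e^L$. The minimizers $z_i$ then lie within $e^{-2L}$ of $x$. Hence $(1-\eta)x+\eta x^\circ=(1-\eta)z_i+\eta x_i^\circ$ for some $x_i^\circ$ in the ball. By convexity,
$$E\big((1-\eta)x+\eta x^\circ\big)\le E'(x)+\eta nM.$$
It follows that $\{E'\le e^L\}$ has moderate radius. By Lemma 4(a), applied after centering at a minimizer, this set carries all but a negligible fraction of $\int e^{-E'}$. A change of variables gives
$$\int e^{-E}\le\int e^{-E'}\le(1+e^{-L/2})\int e^{-E}.$$

Next, convolve each $E_i'$ with $\mathcal N(0,e^{-10L}I)$. This changes $E'$ by at most $e^{-L}$ and makes it smooth with bounded derivatives. Altogether, the posterior changes by $O(e^{-L/2})$ in total variation, and the evidence changes by the same relative amount. We rename the new energies $E_i$ and set $\lambda_0=ne^{3L}$.

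The center-of-gravity method finds a point whose value is within $1/2$ of $\min E$ using $O(dL)$ approximate values and gradients [11]. This takes $O(d^2L)$ sums. After translating and subtracting a known constant, $E\ge0$ and $E(0)\le1$. We halve $\lambda$ until $\lambda\omega\le1$ on $\{E\le D\}$, which takes $O(L)$ halvings.

**Accuracy of Draw.** Let $x$, $y$ and $\Sigma$ be moderate. The perturbed starting law has moderate relative entropy with respect to $\mu_{y,\Sigma}$. By Lemma 2 and Pinsker's inequality, the output of Draw is within negligible distance of $\mu_{y,\Sigma}$. This holds conditionally on the arguments, so repeated calls give independent samples.

**Cost of Draw.** We claim that the cost is at most
$$L^{O(1)}d\,\big(1+\ell(\Sigma)\big)\tag{2}$$
in each of the following cases.

- **(W)** The arguments are $X\sim\pi$ and $Y=X+\Sigma^{1/2}Z$.
- **(C)** The arguments are $x=y=0$, and $K\subseteq\{|x|_\Sigma\le1\}$.

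Take $\Sigma=I$, and choose $o$ with $\mathbb E\|Z\|_{K-o}\le1+\ell(\Sigma)$. By Lemma 3, it suffices to show in every Step that
$$\mathbb Ef(x_0),\quad\mathbb E|x_0-y|^2,\quad\mathbb E\,\nabla f(x_\tau)\cdot(x_\tau-o)\ \le\ dL^{O(1)}.\tag{3}$$

In case (W), $\mu_{Y,I}$ has moderate Fisher information. The initial perturbation therefore changes the law of $(X,Y)$ negligibly, and we may omit it. Then $(x_0,Y)$ and $(x_\tau,Y)$ have the law of $(X,Y)$ in every Step. The first quantity in (3) is at most $3d$ by Lemma 4(a). The second equals $d$, and so does the third, by integration by parts.

In case (C), consider the functional $\mathrm{KL}(\cdot\,\|\gamma)+\mathbb Ef(x)$ on laws of $(z,p)$. It differs by a constant from relative entropy with respect to the invariant law. It therefore does not increase under (1), or under resampling $(z,p)$ given $x$. Its initial value is $O(dL^2)$, and both of its terms are nonnegative. By the variational formula for entropy, at the start and at the end of every Step,
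$$\mathbb Ef(x)+\mathbb E\sum_j\big(a_j^2|z_j|^2+|p_j|^2\big)=O(dL^2).$$
Also $|x|^2\le\sum_ja_j^2|z_j|^2$ and $|o|\le1$. Identity (6) below, applied to $\xi=(x-o,0,\dots,0)$, gives at time $\tau$
$$\mathbb E\,\nabla f\cdot(x-o)=\mathbb E\Big[p_0\cdot\sum_jp_j-\big(a_0^2z_0+(2a_0+1)p_0\big)\cdot(x-o)\Big]=O(dL^3).$$
This proves (3), and hence (2).

**Rounding.** We show that line 2 maintains
$$K\subseteq\{|x|_\Sigma\le\rho\},\qquad\ell(\Sigma)\le L^{O(1)}.\tag{4}$$
Initially $K$ lies between the centered balls of radii $(D-1)/(2\lambda_0)$ and $(D+1)/\lambda_0$, so (4) holds. The matrix $\Sigma$ only increases, and $K$ has moderate Euclidean radius. Thus (4) also keeps $\Sigma$ moderate.

Assume (4). Then Fresh accepts with probability at least $1/2$ and returns $\pi$ conditioned on $\{|x|_\Sigma\le\rho\}$. By Lemma 4(a), this law is negligibly far from $\pi$. Since $\ell(\rho^2\Sigma)=\rho\,\ell(\Sigma)$, case (C) bounds the cost of Fresh by $d^2L^{O(1)}$. Each of the other calls of Draw in a stage falls under (W) and costs $dL^{O(1)}$. There are $O(L^2)$ stages, so line 2 costs $d^2L^{O(1)}$.

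Consider one stage, in coordinates with $\Sigma=I$. Write
$$C=\operatorname{Cov}\pi,\qquad C_y=\operatorname{Cov}\mu_{y,I},\qquad\Gamma=\mathbb EC_Y.$$
Strong log-concavity gives $C_y\preceq I$. The Jacobian of $y\mapsto\mathbb E[X\mid Y=y]$ is $C_y$. By (F2), $Y=X+Z$ has Poincaré constant at most $L\|C\|+1$. The law of total variance therefore gives
$$C\preceq\Gamma+(L\|C\|+1)\,\mathbb EC_Y^2\preceq(2+L\|C\|)\,\Gamma.\tag{5}$$

Outside a negligible event, two estimates hold. By (F4), each empirical covariance lies between $C_Y/2$ and $2C_Y$. By the matrix Hoeffding inequality, the average of the $L^8$ matrices $C_Y$ is at least $\Gamma-L^{-2}I$. The updated matrix thus satisfies $\Sigma'\succeq L^2\Gamma/2$, and (5) yields
$$\|\Sigma'^{-1/2}C\Sigma'^{-1/2}\|\le(1+\|C\|)/4.$$

By (4) and convexity, $|x|_\Sigma\le\rho(1+2f(x)/D)$ for all $x$. Hence $\|C\|=O(\rho^2)\le e^L$ before the first stage for a given $\lambda$. After $L$ stages we have $\operatorname{Cov}\pi\preceq\Sigma$, and Lemma 4(b) gives $|x|_\Sigma=O(D)$ on $K$.

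Let $K'$ be the level set for the next value of $\lambda$. On $K'$ we have $f\le2D$, so $K\subseteq K'\subseteq4K$ by convexity. Since $\rho=DL$, the first part of (4) is preserved.

For the second part, Lemma 4(a) and Jensen's inequality show that $\mathbb E[f(X)\mid Y]\le D/2$ outside a negligible event. Then $\ell(C_Y)\le L$ by Lemma 4(c), and this bound persists as $K$ grows. At every time, $\Sigma$ is dominated by $\lambda_0^{-2}I$ plus a sum of $O(L^{10})$ such matrices. Lemma 4(d) gives $\ell(\Sigma)\le L^{O(1)}$ with a fixed exponent.

**Sampling.** After line 2 we have $f=E$ and $\operatorname{Cov}\pi\preceq\Sigma$. In the ideal version of line 3, $X_0\to Y_0\to X_1\to\cdots$ is a stationary Markov chain. Every call of Draw falls under (W) and costs $dL^{O(1)}$.

The Gaussian entropy bound gives $I(X_0;X_1)\le I(X_0;Y_0)\le d$. For $r\ge1$, Lemma 5(b) gives
$$I(X_0;X_{r+1})\le I(X_0;Y_r)\le\tfrac12I(X_0;X_r)+\text{negligible}.$$
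Hence $I(X_0;X_{L^2})$ is negligible. By the Markov property, the relative entropy of the $k$ outputs from $\pi^{\otimes k}$ equals $(k-1)I(X_0;X_{L^2})$. Pinsker's inequality gives the accuracy claim. The total cost is $(d^2+kd)L^{O(1)}$. ∎

### B. Proof of Theorem 2

For the mean and covariance, run Algorithm 1 with $\lceil dL^8/\delta^2\rceil$ outputs and apply (F4). The proof above applies with the same $L$, because this number is below $e^{L/4}$.

For the evidence, use coordinates in which the final $\Sigma$ is $I$. Draw one $X\sim\pi$ and one Gaussian vector $Z$. For $\beta>0$, define
$$Y_\beta=X+Z/\beta,\qquad \mathcal Z_\beta=\int e^{-f(x)-|\beta(x-X)-Z|^2/2}\,dx,\qquad\pi_\beta=\mu_{Y_\beta,\beta^{-2}I}.$$
Outside a negligible event, $X\in K$ and $|Z|^2\le dL^2$.

**Endpoints.** For a sufficiently small $\beta_{\min}=e^{-O(L)}$ and a sufficiently large $\beta_{\max}=e^{O(L)}$,
$$
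\begin{aligned}
\mathcal Z_{\beta_{\min}}&=(1\pm e^{-L})\,e^{-|Z|^2/2}\int e^{-f},\\
\mathcal Z_{\beta_{\max}}&=(1\pm e^{-L})\,e^{-f(X)}\int e^{-\beta_{\max}^2|x|^2/2}dx.
\end{aligned}
$$
The first relation uses the moderate radius of $K$ and the bound $\pi(K^c)\le e^{-D/3}$. The second uses the Lipschitz bound on $f$.

Let $\eta=1/(L^2\sqrt d)$. It remains to estimate the product of the $Q=O(L^3\sqrt d)$ ratios $\mathcal Z_{(1+\eta)\beta}/\mathcal Z_\beta$ along a geometric grid from $\beta_{\min}$ to $\beta_{\max}$.

**Samples from $\pi_\beta$.** Outside a negligible event, $\operatorname{Cov}\pi_\beta\preceq L^3I$ at all grid points. This follows from Lemma 5(a) when $\beta^2\le L^{-3}$, and from strong log-concavity otherwise.

Given $Y_\beta$, the point $X$ has law $\pi_\beta$. Starting from $X$, run the chain of line 3 for the target $\pi_\beta$, with noise variance $h'=hL^3$. Each transition conditions on two independent Gaussian observations of a point with law $\pi$. Their precision-weighted average is a sufficient statistic, with noise variance $(\beta^2+1/h')^{-1}\le h'$. The transition is therefore a call of Draw in case (W), and it costs $dL^{O(1)}$.

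Apply Lemma 5(b) conditionally on $Y_\beta$, as in the proof of Theorem 1. Up to negligible error, the thinned outputs are independent samples from $\pi_\beta$, and they are independent of $X$ given $Y_\beta$. The pair $(X,Y_\beta)$ determines $(X,Z)$, and chains at different grid points use independent randomness. Conditionally on $(X,Z)$, we may thus treat all these samples as independent.

**Variance.** Put $u=\beta(x-X)$. Then
$$\mathcal Z_{(1+\eta)\beta}/\mathcal Z_\beta=\mathbb E_{\pi_\beta}e^{-\phi},\qquad\phi(u)=\eta\,u\cdot(u-Z)+\eta^2|u|^2/2.$$
Under $\pi_\beta$, the vector $u$ is 1-strongly log-concave. Unconditionally, $u-Z=\beta(x-Y_\beta)$ is standard Gaussian. Hence $|\mathbb E_{\pi_\beta}u|^2=O(dL^2)$ outside a negligible event.

A 1-strongly log-concave law satisfies $\mathbb Ee^{g-\mathbb Eg}\le\mathbb Ee^{|\nabla g|^2}$ [26]. Take $g=-2\phi$, for which
$$|\nabla g|^2=O(\eta^2)\big(|u-\mathbb Eu|^2+dL^2\big).$$
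Since $u-\mathbb Eu$ is 1-sub-Gaussian, we obtain
$$\mathbb Ee^{-2\phi}\le2e^{-2\mathbb E\phi}\le2(\mathbb Ee^{-\phi})^2.$$

Estimate each ratio by averaging $N=\lceil100Q/\delta^2\rceil$ samples. The product of the averages is unbiased, with relative variance at most $(1+1/N)^Q-1\le\delta^2/50$. By Chebyshev's inequality, its relative error is at most $\delta/2.5$ with probability at least $7/8$.

The median of $L$ repetitions reduces the failure probability to $e^{-\Omega(L)}$. The endpoint formulas then give $\mathcal Z$ within relative error $\delta$. The cost beyond the setup is $LQN\cdot dL^{O(1)}=d^2\delta^{-2}L^{O(1)}$. ∎

### C. Proof of Theorem 3

In both parts $E_2=0$. Suppose that the expected communication is at most $b$ on every admissible input. With probability at least $0.9$, at most $10b$ bits are sent. Once all random choices are fixed, such executions give agent 2 one of at most $2^{O(b+1)}$ outputs.

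**(a)** Let $g$ be a standard normal variable. For a small absolute constant $c_1$, put
$$t=2\sqrt{\log(3k)},\qquad q=\mathbb P(|g|>t)\le1/k,\qquad N=\lceil c_1d/(t^4q)\rceil.$$
Draw $v_1,\dots,v_N$ independently from $\mathcal N(0,I/d)$, and let
$$P=\{x:|v_r\cdot x|\le t\text{ for all }r\}.$$
Set $E_1(x)=|x|^2/2$ on $P$ and $E_1=\infty$ elsewhere.

By the restriction on $k$, with probability at least $0.99$ every $|v_r|$ lies within $t^{-2}$ of $1$. In that case Assumption 1 holds, and each slab excludes Gaussian mass at most $\min\{O(q),1/2\}$. By Šidák's inequality [27], the Gaussian measure of $P$ is at least the product of the measures of the slabs. Thus $p^*\le e^{O(Nq)}\mathcal N(0,I)$.

Call a tuple $(x_1,\dots,x_k)$ *spread* if the matrix $(x_a\cdot x_{a'}/d)_{a,a'}$ is entrywise within $t^{-2}$ of the identity. For independent Gaussian points, each entry violates this condition with probability at most $2e^{-cd/t^4}$. Under $p^*$, this probability grows by a factor of at most $e^{O(Nq)}$. For small $c_1$, a union bound shows that $k$ posterior samples are spread with probability at least $0.99$.

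Now fix a spread tuple, and let $v\sim\mathcal N(0,I/d)$. Changing a variance by a factor $1+O(t^{-2})$ changes the Gaussian tail at $t$ by a constant factor. Each event $\{|v\cdot x_a|>t\}$ therefore has probability $\Theta(q)$. By comparison of two-dimensional Gaussian densities, each pair of these events has probability $O(q^2)$.

Since $kq\le1$, the second moment method shows that their union has probability $\Omega(kq)$. The fixed tuple thus lies in $P$ with probability at most $e^{-\Omega(kqN)}$.

With probability at least $1/2$, the protocol sends at most $10b$ bits and outputs a spread tuple in $P$. A union bound over the possible outputs gives
$$2^{O(b+1)}e^{-\Omega(kd/t^4)}\ge1/2,$$
which proves (a).

**(b)** By a volume argument, there are at least $2^{d(d+1)/2}$ matrices $I\preceq C\preceq2I$ at pairwise operator distance at least $1/4$. Choose one uniformly, and set $E_1(x)=|x|_C^2/2$. A correct estimate is within $1/10$ of $C$, and so identifies it. Hence $2^{O(b+1)}2^{-d(d+1)/2}\ge1/2$. ∎

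### D. Useful Lemmas

The first lemma converts the energy of a drift into communication.

**Lemma 1.** *Let $d\hat B=b_t(\hat B)\,dt+dB$ on $[0,\tau]$, where $\tau$ is moderate. Suppose that $b=\sum_ib^{(i)}$, where $b^{(i)}$ is a nonanticipating functional of the path, known to agent $i$ and uniformly bounded by a moderate number. Then the agents can generate a public copy of $\hat B$, up to negligible total variation error, at cost*
$$L^{O(1)}\Big(1+\mathbb E\int_0^\tau|b_t|^2dt\Big).$$

**Proof.** Let $\theta=L^{-5}$. Divide $[0,\tau]$ into a moderate number $N$ of cells, so short that on every path each cell has energy $e_r=\int_{\text{cell }r}|b|^2dt\le\theta$.

*Blocks.* Using an independent public Brownian motion $W$ and independent public uniform variables $U_r$, set
$$s_r=(\theta U_r)^{-1/2}\int_{\text{cell }r}b\cdot dW.$$
Call cell $r$ *marked* if $|s_r|\ge1$. Given the path, the marks are independent. With $g$ standard normal, their probabilities are
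$$\kappa_r=\mathbb E\min\{1,e_rg^2/\theta\}\in[e_r/(2\theta),\,e_r/\theta].$$

A *block* runs from the current time to the end of the next marked cell, or to $\tau$. Its endpoint is a stopping time. The expected number of blocks is at most $1+\theta^{-1}\mathbb E\int|b|^2$. On any path, the energy $A$ of a block satisfies $\mathbb P(A>a+\theta)\le e^{-a/(2\theta)}$. It suffices to generate one block, given the past, at cost $L^{O(1)}$.

*Locating the end of a proposed block.* Propose a public Brownian continuation of the path. Each agent evaluates its own drift along it. Any public linear combination of the $s_r$ is then one sum. In particular, $L^2$ Gaussian combinations estimate $\sum_{r\in J}s_r^2$ within a factor of two for an interval $J$ of cells, outside a negligible event.

Let $r_0$ be the first unexamined cell. If the estimate for all remaining cells is below $1/2$, no mark remains. Otherwise, bisection finds $r_1$ such that the estimate is below $1/2$ on $[r_0,r_1-1]$ and at least $1/2$ on $[r_0,r_1]$. The first of these intervals contains no mark. Compute $s_{r_1}$, and continue from $r_1+1$ if that cell is unmarked.

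Every search except the last passes over unmarked cells with $\sum s_r^2\ge1/4$. For $0<w<1$ and uniform $U$,
$$\mathbb E\big[(w/U)\mathbf 1\{w<U\}\big]=w\log(1/w)\le w\log N+1/N.$$
Hence $\mathbb E[s_r^2\mathbf 1\{|s_r|<1\}]\le\kappa_r\log N+1/N$. The expected sum of $\kappa_r$ over a block is at most one. So the expected number of searches is $O(L)$.

*Accepting the block.* Let $S=\int b\cdot d\hat B$ and $S'=\int b\cdot dW'$ over the proposed block, where $W'$ is a fresh public Brownian motion. Each is one sum. Accept the block with probability $e^{S-1}\cos S'$, clipped to $[0,1]$, and otherwise propose again.

Given the block, $\mathbb E\cos S'=e^{-A/2}$. Without clipping, the mean acceptance weight is therefore $e^{-1}e^{S-A/2}$. By Girsanov's theorem, $e^{S-A/2}$ is exactly the density of the desired block law with respect to the proposal.

Outside a negligible event, $A\le3L^{-3}$ and $|S|,|S'|\le1$, so no clipping occurs. Moreover,
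$$\mathbb Ee^{2S}\le\big(\mathbb Ee^{4S-8A}\,\mathbb Ee^{8A}\big)^{1/2}=O(1).$$
By the Cauchy–Schwarz inequality, clipping changes the accepted law negligibly. The expected number of proposals is $O(1)$.

Finally, marks and acceptances are decided by comparisons with independent uniform variables. Rounding the sums changes a decision with negligible probability. ∎

In Lemmas 2 and 3 we take $\Sigma=I$ and write $\mu=\mu_{y,I}$.

**Lemma 2.** *If the input of Step has law $\nu$ and its output has law $\nu'$, then*
$$\mathrm{KL}(\nu'\|\mu)\le\tfrac{11}{12}\mathrm{KL}(\nu\|\mu).$$

**Proof.** Assume that the right side is finite. Define
$$V(z)=f\Big(y+\sum_jz_j\Big)+\frac12\sum_ja_j^2|z_j|^2,\qquad\bar\mu\propto e^{-V}.$$
All expectations below refer to $(z,p)$ at time $\tau$. Let $\bar\nu$ be the law of $z$ at that time, and put
$$\mathcal K=\mathbb E\,\mathrm{KL}\big(\operatorname{law}(p\mid z)\,\|\,\mathcal N(0,I)\big).$$
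The initial state has relative entropy $\mathrm{KL}(\nu\|\mu)$ with respect to the invariant law. By data processing and the chain rule,
$$\mathrm{KL}(\bar\nu\|\bar\mu)+\mathcal K\le\mathrm{KL}(\nu\|\mu).$$
Also $\mathrm{KL}(\nu'\|\mu)\le\mathrm{KL}(\bar\nu\|\bar\mu)$. It therefore suffices to prove $\mathrm{KL}(\bar\nu\|\bar\mu)\le11\mathcal K$.

Let $\xi=(\xi_0,\dots,\xi_m)$ be a smooth vector field with bounded Jacobian. Apply Dynkin's formula to $p\cdot\xi(z)$, whose initial mean is zero. Since $\tau\sim\mathrm{Exp}(1)$, the expected integral of a process up to $\tau$ equals its expected value at $\tau$. We obtain
$$\mathbb E[\nabla V\cdot\xi]=\mathbb E[p^\top(\nabla\xi)p]-\sum_j(2a_j+1)\,\mathbb E[p_j\cdot\xi_j].\tag{6}$$

Following [18], let $\nabla\varphi$ be the Brenier map from $\bar\nu$ to $\bar\mu$, and take $\xi=z-\nabla\varphi$. Let $G$ be the Alexandrov Hessian of $\varphi$. We claim that (6) holds with "$\le$" and with $\nabla\xi$ replaced by $I-G$.

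To see this, replace $\varphi$ by its infimal convolution with $R|\cdot|$, and mollify. Identity (6) applies to the resulting field. Remove the mollification, and then let $R\to\infty$. The gradients converge in $L^2(\bar\nu)$. The Hessians are positive semidefinite and converge $\bar\nu$-almost everywhere. Fatou's lemma, applied to $p^\top\nabla^2\varphi\,p$, gives the claim.

The Monge–Ampère identity $\bar\nu(z)=\bar\mu(\nabla\varphi(z))\det G(z)$ holds $\bar\nu$-almost everywhere [28]. By convexity of $f$,
$$\log\frac{\bar\nu}{\bar\mu}=V(z)-V(z-\xi)+\log\det G\le\nabla V\cdot\xi-\frac12\sum_ja_j^2|\xi_j|^2+\log\det G.$$
Write $\bar p_j=\mathbb E[p_j\mid z]$. Since $2a_j+1\le3a_j$, we get
$$\mathrm{KL}(\bar\nu\|\bar\mu)\le\mathbb E\big[p^\top(I-G)p+\log\det G\big]+\sum_j\mathbb E\Big[3a_j|\bar p_j||\xi_j|-\frac12a_j^2|\xi_j|^2\Big].$$

The first integrand is twice the log-density of $\mathcal N(0,G^{-1})$ with respect to $\mathcal N(0,I)$. Its expectation is thus at most $2\mathcal K$. The sum is at most $\frac92\sum_j\mathbb E|\bar p_j|^2\le9\mathcal K$. ∎

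The next lemma is the main estimate.

**Lemma 3.** *Let $o\in\operatorname{int}K$ satisfy $\mathbb E\|Z\|_{K-o}\le\ell$. A Step from a possibly random pair $(x_0,y)$ can be implemented, up to negligible error, at cost*
$$L^{O(1)}\,\mathbb E\Big[1+f(x_0)+|x_0-y|^2+\ell\,\big(D+\nabla f(x_\tau)\cdot(x_\tau-o)\big)\Big].$$

**Proof.** The initial state and $\tau$ are drawn from the common randomness. We discard the negligible event $\tau>L^2$.

Put $F(t)=-\nabla f(x_t)$, and define commuting causal filters
$$(R_jF)(t)=\int_0^te^{-a_j(t-s)}F(s)\,ds.$$
The operator $R_j$ has norm at most $1/a_j$ on $L^2[0,\tau]$. We denote the norm of this space by $\|\cdot\|_2$.

Let $z_j^\circ[B]$ be the solution of (1) with $f=0$, with the same initial state and the same noise. By linearity,
$$z_j=z_j^\circ[B]+w_j,\qquad w_j=R_j^2F.$$

*Moving the force into the noise.* The resolvent identity $R_{j+1}=R_j(1-a_jR_{j+1})$ gives
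$$R_j^2-R_{j+1}^2=R_j^2\,a_j(2-a_jR_{j+1})R_{j+1}.$$
Define
$$u_j=(j+1)a_j(2-a_jR_{j+1})R_{j+1}F\quad(j<m),\qquad u_m=(m+1)F.$$
Summation by parts shows that $\sum_jR_j^2F=\sum_jR_j^2u_j$. Put $b_j=u_j/(2\sqrt{a_j})$ and $\hat B=B+\int b\,dt$. Then
$$x=y+\sum_jz_j^\circ[\hat B].$$

Thus $x$ is a public, nonanticipating function of $\hat B$. The drift $b$ is a causal linear function of $F$, and $F$ is the sum of the agents' local forces. Lemma 1 applies, and it remains to bound $\|b\|_2^2$.

*Reduction to dissipated energy.* Let $q_j=R_jF=\dot w_j+a_jw_j$, and set
$$H=\frac12\sum_j\big(|\dot w_j|^2+a_j^2|w_j|^2\big),\qquad \mathcal M=\sup_{t\le\tau}\Big[H(t)+\int_0^t\sum_j2a_j|\dot w_j|^2ds\Big].$$
We have $F=\ddot w_j+2a_j\dot w_j+a_j^2w_j$ and $a_{j+1}=2a_j$. Applying $R_{j+1}$ gives
$$q_{j+1}=\dot w_j+a_j^2R_{j+1}R_jq_j.$$
Consequently,
$$\sqrt{a_{j+1}}\,\|q_{j+1}\|_2\le\sqrt{\mathcal M}+2^{-1/2}\sqrt{a_j}\,\|q_j\|_2.$$
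Since $|q_0|^2\le4H$, it follows that $a_j\|q_j\|_2^2=O((1+\tau)\mathcal M)$ for every $j$.

For $j<m$ we have $\|u_j\|_2\le3(j+1)a_j\|q_{j+1}\|_2$. The choice of $m$ gives $|b_m|\le1$. Hence
$$\|b\|_2^2\le L^{O(1)}(1+\mathcal M).\tag{7}$$

*Energy balance.* Let $v=\sum_j\dot z_j^\circ[B]$ be the velocity of the force-free system. Since $\sum_j\dot w_j=\dot x-v$,
$$\frac d{dt}\big(H+f(x)\big)+\sum_j2a_j|\dot w_j|^2=\nabla f(x)\cdot v.\tag{8}$$

Given $(x_0,y)$, the initial value $z_j(0)$ has mean $a_j^{-2}(x_0-y)$. Therefore
$$v_t=\tilde v_t-\chi(t)(x_0-y),\qquad\chi(t)=\sum_jte^{-a_jt},$$
where $\tilde v_t$ is a centered Gaussian vector. Its covariance is at most $(m+1)I$. Indeed, if $x_0-y$ were standard Gaussian, the force-free system would be stationary, and $v_t$ would have covariance exactly $(m+1)I$.

The quantities $\sup\chi$, $\int_0^\infty\chi$ and $\int_0^\infty|\chi'|$ are all $O(1)$. Using $F=\dot q_0+a_0q_0$ and integrating by parts,
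$$\Big|\int_0^t\chi F\,ds\Big|=O(\sqrt{\mathcal M})\qquad(t\le\tau).$$
Integrate (8), using $H(0)=0$ and $f\ge0$. The term involving $\chi$ is $O(|x_0-y|\sqrt{\mathcal M})$ and can be absorbed by Young's inequality. This gives
$$\mathcal M=O\Big(f(x_0)+|x_0-y|^2+\int_0^\tau\big(\nabla f(x_t)\cdot\tilde v_t\big)_+dt\Big).\tag{9}$$

*Convexity.* For every $x$ and every $x'\in K$, we have $\nabla f(x)\cdot(x'-x)\le f(x')-f(x)\le D$. Hence, for every vector $v$,
$$\nabla f(x)\cdot v\le\|v\|_{K-o}\,\big(D+\nabla f(x)\cdot(x-o)\big),$$
and the last factor is nonnegative.

The gauge $\|\cdot\|_{K-o}$ is $O(\ell)$-Lipschitz, because every linear functional $a\cdot x$ that it dominates satisfies $\mathbb E(a\cdot Z)_+\le\ell$. By Gaussian concentration, for each $t$ we have $\|\tilde v_t\|_{K-o}\le L^2\ell$ outside a negligible event. This event contributes negligibly to (9), since $|\nabla f|$ is moderate. No independence between $\tilde v_t$ and $x_t$ is needed. Using the exponential law of $\tau$,
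$$\mathbb E\int_0^\tau\big(\nabla f(x_t)\cdot\tilde v_t\big)_+dt\le1+L^2\ell\;\mathbb E\big[D+\nabla f(x_\tau)\cdot(x_\tau-o)\big].$$
Combining this with (7), (9) and Lemma 1 proves the lemma. ∎

**Lemma 4.** *Let $f\ge0$ be convex, with $f(0)\le1$ and $e^{-f}$ integrable.*

*(a) $\mathbb E_\pi e^{f/2}\le2^{d+1}$.*

*(b) If $\operatorname{Cov}\pi\preceq\Sigma$, then $|x|_\Sigma=O(D)$ for all $x\in K$.*

*(c) If $\nu$ is log-concave and $\mathbb E_\nu f\le D/2$, then $\ell(\operatorname{Cov}\nu)\le L$.*

*(d) The function $\ell$ is monotone in the semidefinite order, and $\ell\big(\sum_{r=1}^N\Sigma_r\big)\le N\sum_r\ell(\Sigma_r)$.*

**Proof.** (a) Integrate the inequality $e^{-f(x)/2}\le e^{1/2}e^{-f(x/2)}$.

(b) Let $x\in K$ and $X\sim\pi$. The law of $(x+X)/2$ has relative entropy from $\pi$ equal to
$$d\log2+\mathbb Ef\big((x+X)/2\big)-\mathbb Ef(X)\le D.$$
A centered linear functional $g$ of $X$ with variance at most one satisfies $\mathbb Ee^{cg}\le2$. The variational formula for entropy therefore gives $|x-\mathbb EX|_\Sigma=O(D)$. Apply this to both $x$ and $0$.

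(c) Let $o$ be the mean of $\nu$, so that $f(o)\le D/2$. Convexity gives $\|x-o\|_{K-o}\le1+2f(x)/D$. The right side has $\nu$-mean at most two, and (F1) applies.

(d) Monotonicity follows from Jensen's inequality. If $\bar o$ is the average of interior points $o_1,\dots,o_N$, then $K-\bar o\supseteq(K-o_r)/N$ for every $r$. Apply the triangle inequality to a sum of independent Gaussian vectors with covariances $\Sigma_r$. ∎

**Lemma 5.** *Let $X$ be log-concave with $\operatorname{Cov}X\preceq I$, and let $t_0=L^{-3}$.*

*(a) For each $0<t\le t_0$, we have $\|\operatorname{Cov}(X\mid\sqrt tX+Z)\|\le3$ outside a negligible event.*

*(b) Let $W$ be any random variable, and let $Z$ be independent of $(X,W)$. With $h=4/t_0$,*
$$I(W;X+\sqrt hZ)\le\tfrac12I(W;X)+\text{negligible}.$$

**Proof.** We may assume that $X$ is centered.

(a) Let $C=\operatorname{Cov}X$ and $S=(I+tC)/(1+t)$, so that $C\preceq S\preceq I$. With independent noises, define
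$$X'=X+\mathcal N(0,S-C),\qquad Y=X'+\mathcal N(0,S/t).$$
Then $Y-X\sim\mathcal N(0,I/t)$, and $X'$ is log-concave with covariance $S$. By (F3) in whitened coordinates, $\operatorname{Cov}(X'\mid Y)\preceq2S\preceq2I$ outside a negligible event.

Put $\Theta=t(S-C)$, which has norm at most $t$. Since $\mathbb E[X'\mid X,Y]=X+\Theta(Y-X)$,
$$(I-\Theta)\operatorname{Cov}(X\mid Y)(I-\Theta)\preceq\operatorname{Cov}(X'\mid Y).$$
This proves (a).

(b) Let $Y_t=\sqrt tX+Z$, and write
$$A=\operatorname{Cov}(X\mid Y_t),\qquad A'=\operatorname{Cov}(X\mid Y_t,W),\qquad J=A-\mathbb E[A'\mid Y_t].$$
The law of total covariance gives $0\preceq J\preceq A$. Put $\Delta(t)=\mathbb E\operatorname{tr}J$.

The Gaussian channel identities [29], [30] state that
$$\frac d{dt}I(X;Y_t)=\frac12\mathbb E\operatorname{tr}A,\qquad\frac d{dt}\mathbb E\operatorname{tr}A=-\mathbb E\operatorname{tr}A^2.$$
Apply them with and without conditioning on $W$. Since $I(W;Y_t)=I(X;Y_t)-I(X;Y_t\mid W)$, we obtain $I(W;Y_t)=\frac12\int_0^t\Delta$. By Jensen's inequality, we also obtain
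$$\Delta'=\mathbb E\operatorname{tr}A'^2-\mathbb E\operatorname{tr}A^2\ge\mathbb E\operatorname{tr}(A-J)^2-\mathbb E\operatorname{tr}A^2\ge-2\,\mathbb E\operatorname{tr}(AJ).$$

For $t\le t_0$, part (a) gives $\Delta'\ge-6\Delta-\zeta$ with $\zeta$ negligible. On the exceptional event we used $\operatorname{tr}(AJ)\le\operatorname{tr}A^2$, together with $\mathbb E(\operatorname{tr}A^2)^2\le\mathbb E|X|^8=O(d^4)$.

It follows that $\Delta(4s)\ge\Delta(s)/2-\zeta$ for $s\le t_0/4$. Therefore
$$I(W;X)\ge I(W;Y_{t_0})=2\int_0^{t_0/4}\Delta(4s)\,ds\ge2I(W;Y_{t_0/4})-\zeta.$$
Since $Y_{t_0/4}$ is a multiple of $X+\sqrt hZ$, this proves (b). ∎
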